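# Exact Conditions for Learning Iterated Dependencies in Categorial Dependency Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Béchet and Foret proved that projective simple K-star Categorial Dependency Grammars (CDG) are incrementally learnable from dependency structures. We consider all syntactic criteria that, like theirs, prescribe how often a dependency may be repeated in a type, and we determine exactly which ones give a learnable class. We do so both for projective CDG and for CDG with potentials, and the two answers differ. One incremental algorithm handles all the positive cases. We obtain a learnable class that strictly extends the projective simple K-star and K-star revealing families and becomes unlearnable if any further projective type is admitted. We also prove that a recursively enumerable class of CDG closed under deletion of lexical entries is learnable if and only if it has no limit point.

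**Keywords:** Grammatical inference, Categorial dependency grammar, Iterated dependencies, Incremental learning, Limit points, Vector addition systems.

## 1. Introduction

Categorial Dependency Grammars (CDG, Dekhtyar et al., 2015) generate dependency structures (DS) from types assigned to words. An iterated argument $d^*$ lets a word govern any number of subordinates through $d$, and *potentials* create non-projective dependencies. Iteration is an obstacle to learning from positive examples, because a finite sample cannot show whether a repetition is bounded.

Béchet et al. (2004) proved learnability for grammars with no iteration and at most $k$ types per word. Béchet et al. (2010) allowed iteration under the semantic *K-star revealing* condition, which identifies $K$ repetitions with arbitrarily many. Béchet and Foret (2016) gave a syntactic criterion, *simple K-star*, which is checked type by type and puts no bound on the number of types. They proved that the projective grammars satisfying it are incrementally learnable from DS, and that it misses some K-star revealing DS-languages. Béchet and Foret (2024) give a later account of this approach. It has also been adapted to other iteration constructors (Béchet et al., 2011), which we do not consider.

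These are sufficient conditions, and we replace them by necessary and sufficient ones. Let $E$ be the set of repetition counts that a type may impose exactly, and $U$ the set of counts that it may impose as a minimum. Simple K-star is the case $E=\{1,\dots,K-1\}$, $U=\{0\}$. Our main result (Theorem 12) is as follows.

- The projective class is learnable iff, for every $u\in U$, some positive integer $n\ge u$ is missing from $E$.
- The class with potentials is learnable iff $U$ is empty or $E$ is not affinely syndetic. Every $E$ of lower density zero qualifies.

In the projective case it is thus enough to forbid the single exact count $K$ and the minima above $K$. The resulting criterion is maximal among all learnable criteria on individual projective types (Theorem 18).

Section 2 fixes the notation. Section 3 defines the criteria and constructs limit points. Section 4 gives the algorithm, and Section 5 proves the main theorem. Section 6 compares the new classes with the K-star classes. Section 7 treats classes closed under deletion of entries. Three proofs are deferred to Appendix A.

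## 2. Background

### 2.1. Categorial Dependency Grammars

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_+=\mathbb N\setminus\{0\}$. Words and dependency names come from fixed countably infinite sets. The name $S$ is the axiom.

**Definition 1 (Types and grammars)** *An* argument *is a name $d$ (a* plain *argument) or an expression $d^*$ (an* iterated *argument). A* type *has the form $[\alpha\backslash h/\beta]^P$, where $\alpha,\beta$ are lists of arguments, the* head *$h$ is a name, and the* potential *$P$ is a string of valencies ${\swarrow}d,{\nwarrow}d,{\nearrow}d,{\searrow}d$. A CDG is a finite set of* entries *$w\mapsto t$, where $w$ is a word and $t$ a type. Types and grammars with only empty potentials are* projective.

Lists are written by concatenation, so $[S/A^2A^*]$ means $[S/A/A/A^*]$. Local dependencies are built by the rules

$$d\;[d\backslash\gamma]\vdash[\gamma],\qquad d\;[d^*\backslash\gamma]\vdash[d^*\backslash\gamma],\qquad [d^*\backslash\gamma]\vdash[\gamma]$$

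and their mirror images. The first two rules create a dependency labelled $d$. The valencies $({\swarrow}d,{\nwarrow}d)$ and $({\nearrow}d,{\searrow}d)$ are pairs of brackets.

A choice of types for the words of a sentence yields a DS if two conditions hold. The types without their potentials must reduce to $S$, and the concatenation of the potentials must be well bracketed for each pair separately. The DS consists of the sentence, the labelled projective tree of local dependencies, and one discontinuous dependency for each two matching brackets, with their name and direction.

The set of DS generated by $G$ is its *DS-language* $\Delta(G)$. Grammars with the same DS-language are *strongly equivalent*.

Potentials are written in a fixed order with closing brackets first, which only excludes dependencies from a word to itself. Parallel dependencies are counted with multiplicity. A DS therefore determines the potential of each word. Anchors are treated as ordinary names.

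**Definition 2 (Instances and vicinities)** *An* instance *of a type $t$ is obtained by replacing each occurrence of an iterated argument $d^*$ by some $d^j$, $j\ge0$. The set of instances is $I(t)$. A grammar* covers *the pair $(w,v)$ if it has an entry $w\mapsto t$ with $v\in I(t)$.*

*The* vicinity *of a word occurrence in a DS is the iteration-free type $[\alpha\backslash h/\beta]^P$ in which $h$ is its incoming local dependency ($S$ at the root), $\alpha$ lists its left local dependencies from nearest to farthest, $\beta$ lists its right ones from farthest to nearest, and $P$ is its potential. The pair $(w,v)$* occurs *in a DS, or in a set of DS, if some occurrence of $w$ there has vicinity $v$.*

**Lemma 3 (Locality)** *Let $D$ be a DS generated by some CDG. Then $D\in\Delta(G)$ iff $G$ covers every pair occurring in $D$.*

**Proof** A derivation consumes the arguments of each type in order, with one subordinate for a plain argument and any number for an iterated one. So each vicinity is an instance of the type chosen. Conversely, choose a covering type for each occurrence. By induction on the tree of local dependencies, each subtree reduces to its head and produces its arcs in $D$. The potentials are those of $D$, so the discontinuous dependencies agree too. ■

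### 2.2. Learnability and Limit Points

**Definition 4 (Learning from DS)** *A* training sequence *for $G$ is an infinite sequence with range $\Delta(G)$. An algorithm* learns *$G$ if, on the initial parts of every training sequence, its hypotheses stabilize on a CDG strongly equivalent to $G$. It learns a class if it learns every member. It is* incremental *if it only adds entries (*monotonic*), its hypotheses generate subsets of $\Delta(G)$ (*faithful*), and they generate all the examples read so far (*expansive*).*

A class has a *limit point* if it contains grammars $G,G_1,G_2,\dots$ such that $\Delta(G_1)\subsetneq\Delta(G_2)\subsetneq\cdots$ and $\bigcup_n\Delta(G_n)=\Delta(G)$. Such a class is unlearnable (Gold, 1967; Angluin, 1980).

### 2.3. The K-star Classes

Let $K\ge2$. Call a factor of an argument list a *$d$-factor* if all its plain arguments equal $d$. A grammar is *simple K-star* if, for every $d$, each $d$-factor in its types has fewer than $K$ plain arguments, and has none if it contains $d^*$.

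The grammar $\mathcal C^K(G)$ is the closure of $G$ under the following operation. In an entry, choose a $d$-factor that contains $d^*$ or at least $K$ plain arguments, and either erase it or replace it by $d^*$. The grammar $G$ is *K-star revealing* if $\Delta(\mathcal C^K(G))=\Delta(G)$.

## 3. (E,U)-Grammars

**Definition 5 (Segments)** *A* $d$-block *of an argument list is a maximal nonempty factor over $\{d,d^*\}$. A* $d$-segment *is a $d$-factor made of one or more consecutive blocks, the first and last of which are $d$-blocks. Its* weight *is its number of plain arguments. It is* open *if it contains $d^*$, and* closed *otherwise.*

**Definition 6 ((E,U)-grammars)** *Let $E\subseteq\mathbb N_+$ and $U\subseteq\mathbb N$. A type is an* $(E,U)$-type *if its closed segments have weights in $E$ and its open segments have weights in $U$. An* $(E,U)$-grammar *is a CDG that uses only such types.*

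**Example 1** The list $AB^*A$ has three closed $A$-segments, of weights 1, 1 and 2, and one open $B$-segment, of weight 0. The list $AA^*$ has one segment, which is open and has weight 1.

The blocks of an iteration-free type $v$ are called *runs*. Shortening every run to one letter gives the *pattern* of $v$, as in Béchet and Foret (2016). The type $v$ is determined by its pattern and its successive run lengths $v(1),\dots,v(m)\ge1$.

**Lemma 7** *Let $v\in I(t)$ have $m$ runs. There are pairwise disjoint segments $\sigma_1,\dots,\sigma_m$ of $t$, with the same sides, names and order as the runs, such that*

$$v(i)=\operatorname{weight}(\sigma_i)\ \text{ if $\sigma_i$ is closed},\qquad v(i)\ge\operatorname{weight}(\sigma_i)\ \text{ if $\sigma_i$ is open}.\tag{1}$$

*Moreover, every iteration-free type with the pattern of $v$ whose run lengths satisfy (1) belongs to $I(t)$.*

We say that these segments *carry* $v$.

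**Proof** Fix a replacement that produces $v$ from $t$, and let $d$ be the name of run $i$. Let $\sigma_i$ extend from the block that produces the first letter of this run to the block that produces its last letter. Since the run is maximal, $\sigma_i$ produces exactly the run. Hence it is a $d$-segment and satisfies (1).

The output of a block lies within a single run, so the $\sigma_i$ are disjoint. Finally, an open $d$-segment can produce $d^n$ for every $n$ at least equal to its weight, independently of the other segments. ■

In particular, the instances of a type have finitely many patterns.

**Definition 8 (Thin sets)** *A set $E\subseteq\mathbb N_+$ is* thin *if, for all positive integers $a_1,b_1,\dots,a_m,b_m$, there is $n\in\mathbb N$ such that no $a_i+b_in$ belongs to $E$.*

The sets that are not thin are the analogue in $\mathbb N_+$ of the *affinely syndetic* sets of Bergelson and Moreira (2018). A set that contains an infinite arithmetic progression is not thin.

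Every set of lower density zero is thin, in particular every finite set. Indeed, if $a_1,b_1,\dots,a_m,b_m$ refute thinness, then one index $i$ works for at least $T/m$ values $n\le T$. So, for every $T$, the set $E$ has at least $T/m$ elements up to $\max_i a_i+T\max_i b_i$.

The conditions for the projective and the full class are:

- **(P)** For every $u\in U$ there is $n\in\mathbb N_+\setminus E$ with $n\ge u$.
- **(F)** $U$ is empty or $E$ is thin.

**Theorem 9 (Limit points)** *If (P) fails, the class of projective $(E,U)$-grammars has a limit point. If (F) fails, the class of all $(E,U)$-grammars has one.*

**Proof** Suppose that $u\in U$ refutes (P). Let $a\mapsto[A]$ be an entry of all the grammars. Let $G$ assign $[S/A^uA^*]$ to $c$, and let $G_N$ assign to $c$ the types $[S/A^n]$ for $u\le n\le u+N$. This is a limit point of Gold's kind.

Suppose now that (F) fails. Take $u\in U$ and $a_1,b_1,\dots,a_m,b_m$ refuting thinness. Take distinct names $A_0,\dots,A_m,e_1,\dots,e_m$ other than $S$, and put $O_i=A_i^uA_i^*$. Let $G$ have the entries

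$$c\mapsto[S/O_m\cdots O_1O_0]^{({\nearrow}e_1)^{a_1}\cdots({\nearrow}e_m)^{a_m}},$$

$$w_0\mapsto[A_0]^{({\nearrow}e_1)^{b_1}\cdots({\nearrow}e_m)^{b_m}},\qquad w_i\mapsto[A_i]^{{\searrow}e_i}\quad(1\le i\le m).$$

The local rules accept the sentences $c\,w_0^nw_1^{n_1}\cdots w_m^{n_m}$ with all exponents at least $u$. The potentials are well bracketed iff $n_i=a_i+b_in$ for all $i$. So $\Delta(G)$ consists of one structure $D_n$ for each $n\ge u$.

For each such $n$, choose $i$ with $a_i+b_in\in E$. Let $t_n$ be the type of $c$ with $O_i$ replaced by $A_i^{a_i+b_in}$. With this type for $c$, the only DS generated is $D_n$. Let $G_N$ be $G$ with the type of $c$ replaced by $t_u,\dots,t_{u+N}$. Then $\Delta(G_N)=\{D_u,\dots,D_{u+N}\}$. Every segment in these grammars is a single block, so all of them are $(E,U)$-grammars. ■

## 4. Inference Algorithm

We follow the scheme of the algorithm $\mathbf{TGE}^{(K)}$ (Béchet et al., 2010; Béchet and Foret, 2016), which generalizes each vicinity run by run. There are three changes: generalization is triggered by the lengths outside $E$, the observed length is kept as a minimum, and pairs already covered are skipped.

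**Definition 10 (Generalization)** *For an iteration-free type $v$, let $g(v)$ be obtained by replacing each run $d^n$ with $n\notin E$ by $d^nd^*$. We write $v\sqsubseteq y$ for $y\in I(g(v))$.*

Thus $v\sqsubseteq y$ iff the patterns are equal, $y(i)=v(i)$ whenever $v(i)\in E$, and $y(i)\ge v(i)$ otherwise. This relation is reflexive and transitive.

> **Algorithm** $\mathbf{TGE}_E$
> **Input:** dependency structures $D_1,\dots,D_N$.
> **Output:** a CDG $H$.
>
> $H:=\emptyset$
> **for** $j=1$ **to** $N$, **for each** pair $(w,v)$ occurring in $D_j$, from left to right:
>   **if** $H$ does not cover $(w,v)$ **then** $H:=H\cup\{w\mapsto g(v)\}$
> **return** $H$

Figure 1: *The inference algorithm* $\mathbf{TGE}_E$.

The algorithm does not depend on $U$. Apart from membership tests in $E$, it runs in polynomial time. Its hypotheses are $(E,\mathbb N_+\setminus E)$-grammars, so they stay in the target class whenever $U\supseteq\mathbb N_+\setminus E$.

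**Example 2** The type $[N\backslash S/AA^*]$ describes a verb that needs at least one modifier, as in *it reads easily*. Let $E=\{1\}$, and suppose that the verb is seen with 1, 3, 5 and 2 modifiers, in this order. The algorithm adds $[N\backslash S/A]$, then $[N\backslash S/A^3A^*]$, then nothing, then $[N\backslash S/A^2A^*]$. Together these have exactly the instances of the target type. In contrast, $\mathbf{TGE}^{(2)}$ adds $[N\backslash S/A^*]$ and overgenerates.

**Lemma 11** *If $t$ is an $(E,\mathbb N)$-type and $v\in I(t)$, then $I(g(v))\subseteq I(t)$. Consequently $\mathbf{TGE}_E$ is incremental on every training sequence of an $(E,U)$-grammar.*

**Proof** A run whose length is outside $E$ cannot be carried by a closed segment of $t$. By Lemma 7, all such runs can be lengthened independently within $I(t)$.

Hence the target covers every pair that $H$ covers, and Lemma 3 gives faithfulness. Every pair read is covered afterwards, so Lemma 3 also gives expansiveness. Entries are never removed. ■

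## 5. Learning (E,U)-Grammars

**Theorem 12 (Main theorem)** *Let $E\subseteq\mathbb N_+$ be decidable and let $U\subseteq\mathbb N$.*

1. *The class of projective $(E,U)$-grammars is learnable from DS iff (P) holds.*
2. *The class of all $(E,U)$-grammars is learnable from DS iff (F) holds.*

*Whenever one of these classes is learnable, $\mathbf{TGE}_E$ learns it incrementally.*

What remains to be shown is stabilization. For $\mathbf{TGE}^{(K)}$ this holds because only finitely many types can be produced from a given target. Here infinitely many can be produced, so we examine how run lengths grow.

**Definition 13 (Divergent sequences)** *A* divergent sequence *of $G$ is an infinite sequence $(w,v_1),(w,v_2),\dots$ of pairs occurring in $\Delta(G)$, with a common word and a common pattern, such that $v_k(i)$ is strictly increasing in $k$ for the indices $i$ in a nonempty set $J$, and constant for the others.*

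*A* companion *of the sequence is an iteration-free type $y$, with this pattern and these constant lengths outside $J$, such that $(w,y)$ occurs in $\Delta(G)$. It is* free *if $y(i)\notin E$ for all $i\in J$.*

Every infinite sequence of distinct pairs occurring in $\Delta(G)$ has a divergent subsequence. Indeed, there are finitely many words and patterns, and every sequence in $\mathbb N$ has a constant or strictly increasing subsequence. Note also that a free companion $y$ satisfies $y\sqsubseteq v_k$ for all large $k$.

Potentials can tie the length of a run to the rest of the sentence. The next lemma limits their effect. It is proved in Appendix A, using a theorem of Leroux et al. (2019) on vector addition systems.

**Lemma 14 (Pumping)** *For every divergent sequence of a CDG there are positive integers $a_i,b_i$ $(i\in J)$ such that, for each $n\in\mathbb N$, some companion $y$ satisfies $y(i)=a_i+b_in$ for all $i\in J$.*

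**Lemma 15** *Let $G$ be an $(E,U)$-grammar. Suppose that (F) holds, or that $G$ is projective and (P) holds. Then every divergent sequence of $G$ has a free companion.*

**Proof** If $U$ is empty, then $G$ has no iterated argument and hence no divergent sequence. If $E$ is thin, apply Definition 8 to the integers given by Lemma 14.

Now let $G$ be projective and assume (P). Infinitely many $v_k$ are carried by the same segments $\sigma_i$ of the same type $t$ of $w$. For $i\in J$, the segment $\sigma_i$ carries runs of different lengths, so it is open and its weight belongs to $U$. By (P), we can choose a positive $y(i)\notin E$ that is at least this weight. Keep the constant lengths outside $J$. Lemma 7 gives $y\in I(t)$.

Take a DS of $G$ with an occurrence of $w$ whose vicinity is $v_1$. Delete or duplicate subtrees rooted at its subordinates until that vicinity is $y$. The result is a projective tree in which every other occurrence has the same vicinity as its original. By Lemma 3 it belongs to $\Delta(G)$. So $y$ is a free companion. ■

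**Proof of Theorem 12** The conditions are necessary by Theorem 9. Assume the relevant condition and run $\mathbf{TGE}_E$ on a training sequence for a grammar $G$ of the class.

Suppose that infinitely many entries are added. The pairs that cause additions are distinct, so they contain a divergent subsequence $(w,v_k)$. Let $y$ be a free companion, given by Lemma 15. The pair $(w,y)$ is eventually read. From then on, $H$ has an entry $w\mapsto g(z)$ with $z\sqsubseteq y$. For all large $k$ we have $z\sqsubseteq y\sqsubseteq v_k$, so $(w,v_k)$ is already covered at the step where it was supposed to cause an addition. This is a contradiction.

Hence the algorithm stabilizes. By Lemma 11 it is incremental, and its final grammar generates exactly $\Delta(G)$. ■

## 6. K-avoiding Grammars and K-star Revealing Grammars

**Definition 16 (K-avoiding)** *Let $K\ge1$. A type is* K-avoiding *if it has no closed segment of weight exactly $K$ and no open segment of weight greater than $K$. A grammar is K-avoiding if all its types are.*

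This is the case $E=\mathbb N_+\setminus\{K\}$, $U=\{0,\dots,K\}$. It satisfies (P) but not (F). So the projective K-avoiding grammars are incrementally learnable, while those with potentials are unlearnable. With potentials one may take $U=\mathbb N$ and any decidable thin $E$, such as $E_K=\{1,\dots,K-1\}$.

**Theorem 17** *Let $K\ge2$.*

1. *The simple K-star grammars are exactly the $(E_K,\{0\})$-grammars.*
2. *Every K-star revealing grammar $G$ is strongly equivalent to an $(E_K,\{1\})$-grammar, which is projective if $G$ is.*
3. *The $(E_K,\{1\})$-grammar $G_+=\{c\mapsto[S/AA^*],\ a\mapsto[A]\}$ is not strongly equivalent to a $K'$-star revealing grammar for any $K'$.*

**Proof** 1. Every $d$-segment is a $d$-factor. Conversely, take a $d$-factor that contains $d$ or $d^*$. Trim it to its first and last such arguments, and extend both ends to whole blocks. The result is a $d$-segment that contains all the occurrences of $d$ and $d^*$ in the factor. So it suffices to check the simple K-star condition on segments.

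2\. Take an entry $w\mapsto t$ of $G$ and erase any subset of its iterated arguments, obtaining $t_1$. Call a $d$-block of $t_1$ *large* if it contains $d^*$ or at least $K$ plain arguments. Replace every large $d$-block by $d^*$ to obtain $t_2$, and by $dd^*$ to obtain $t_3$. Let $G'$ consist of all the entries $w\mapsto t_3$ so obtained.

Every block of $t_3$ has a plain argument, so its segments are single blocks, and $G'$ is an $(E_K,\{1\})$-grammar. Each instance of $t$ is an instance of the type $t_3$ obtained by erasing the iterated arguments it does not use. Moreover $I(t_3)\subseteq I(t_2)$, and $w\mapsto t_2$ belongs to $\mathcal C^K(G)$. By Lemma 3,

$$\Delta(G)\subseteq\Delta(G')\subseteq\Delta(\mathcal C^K(G))=\Delta(G).$$

3\. Let $\Delta(G)=\Delta(G_+)$. Some type of $c$ in $G$ has infinitely many instances $[S/A^n]$. It has an empty potential and no plain left argument, and its right list is an $A$-factor that contains $A^*$. This list can be erased in $\mathcal C^{K'}(G)$, which therefore generates the one-word structure $c$. That structure is not in $\Delta(G)$. ■

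So the $(E_K,\{0,1\})$-grammars already form a learnable syntactic class that contains the simple K-star grammars and has more DS-languages than the K-star revealing class. Also, every CDG is both K-avoiding and an $(E_K,\mathbb N)$-grammar once $K$ exceeds the lengths of its types. The new hierarchies therefore exhaust all DS-languages of CDG, which the K-star hierarchies do not.

We now show that the K-avoiding criterion cannot be relaxed, even by a criterion that is not of the form $(E,U)$.

**Theorem 18 (Maximality)** *Let $t$ be a projective type that is not K-avoiding. The class of projective CDG whose types are K-avoiding or equal to $t$ has a limit point.*

**Proof** Let $E=\mathbb N_+\setminus\{K\}$. Every type $g(y)$ is then K-avoiding. For a set $\Theta$ of types, put $I(\Theta)=\bigcup_{\theta\in\Theta}I(\theta)$. We shall find a finite set $\Theta_0$ and a countable set $\Theta$ of permitted types, and distinct types $v_1,v_2,\dots$, such that

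$$I(\Theta)=I(\Theta_0)\text{ contains every }v_j,\text{ and each }\theta\in\Theta\text{ has at most one }v_j\text{ as an instance.}\tag{2}$$

*Case 1: $t$ has a closed $d$-segment $\sigma$ of weight $K$.* Let $v$ be the instance that uses each iterated argument outside $\sigma$ once and none inside $\sigma$. Then $\sigma$ gives a run $d^K$, and every block outside $\sigma$ gives a run of its own. Let $v_j$ be $v$ with the run coming from $\sigma$ lengthened by $j\ge1$.

No $v_j$ is an instance of $t$. Indeed, the segments carrying it would be disjoint and in order, each containing at least one block. There are as many runs before the lengthened run as blocks before $\sigma$, and likewise after. So the segment carrying this run would lie inside $\sigma$. It would be closed and of weight at most $K$, which is impossible.

Put $\Theta_0=\{t,g(v)\}$ and $\Theta=\{t\}\cup\{g(y): v\sqsubseteq y,\ y\ne v\}$. These sets have the same instances, because $v\in I(t)$ and $\sqsubseteq$ is reflexive and transitive. If $v\sqsubseteq y\sqsubseteq v_j$ and $y\ne v$, then $y=v_{j'}$ for some $1\le j'\le j$. Since $K+j'\in E$, we get $j'=j$. This proves (2).

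*Case 2: $t$ has no such segment.* Then $t$ is an $(E,\mathbb N)$-type with an open $d$-segment $\sigma$ of weight greater than $K$. Put $\Theta_0=\{t\}$ and $\Theta=\{g(y):y\in I(t)\}$. By Lemma 11 these sets have the same instances.

Let $v$ be the instance of $t$ that uses no iterated argument. The plain arguments of $\sigma$ lie in a single run of $v$, say run $i$, so $v(i)>K$. Let $v_j\in I(t)$ be $v$ with this run lengthened by $j$, using a $d^*$ of $\sigma$.

Suppose that $y\in I(t)$ and $y\sqsubseteq v_j$. The lists of $v$ are subsequences of those of $y$. Such an embedding sends letters of successive runs to strictly later runs. Since $v$ and $y$ have the same pattern, it sends run $i$ into run $i$. Thus $y(i)\ge v(i)>K$, so $y(i)\in E$ and $y(i)=v(i)+j$. Hence $y$ determines $j$, which proves (2).

*The limit point.* Let $h$ be the head of $t$. For a finite $\Theta'\subseteq\Theta\cup\Theta_0$, let $G(\Theta')$ have the entries $r\mapsto[S/h^*]$, $a_d\mapsto[d]$ for each name $d$ in $t$, and $c\mapsto\theta$ for $\theta\in\Theta'$. Enumerate $\Theta$ as $\theta_1,\theta_2,\dots$. By Lemma 3 and (2), the languages $\Delta(G(\{\theta_1,\dots,\theta_n\}))$ form an increasing chain with union $\Delta(G(\Theta_0))$.

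Every pair $(c,v_j)$ occurs in this union: place $c$ under $r$ and give it leaves $a_d$. Each grammar of the chain covers only finitely many of these pairs. So the chain has a strictly increasing subchain with the same union. ■

Béchet and Foret (2016, Section 6) leave open whether the K-star revealing property is decidable for CDG with potentials. The encoding behind Lemma 14, combined with the theorem of Guttenberg et al. (2026), answers this question under the conventions of Section 2.1 (see Appendix A).

**Proposition 19** *Strong equivalence of CDG is decidable. Hence so is the K-star revealing property.*

## 7. Learning Hereditary Classes

A class of CDG is *hereditary* if it is closed under deletion of entries. This holds for every criterion on individual types and for every bound on the number of types per word.

The following lemma, proved in Appendix A, is a form of the *M-finite thickness* of Sato and Moriyama (see Sato, 1995). Its combination with the tell-tale sets of Angluin (1980) follows their approach.

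**Lemma 20 (Finite bases)** *Let $\mathcal C$ be hereditary and $F$ a finite set of DS. There is a finite set $B\subseteq\mathcal C$ of grammars, each generating all of $F$, such that every $G\in\mathcal C$ with $F\subseteq\Delta(G)$ satisfies $\Delta(H)\subseteq\Delta(G)$ for some $H\in B$.*

We call $B$ a *basis* for $F$ in $\mathcal C$.

**Theorem 21** *A recursively enumerable hereditary class $\mathcal C$ of CDG is learnable from DS iff it has no limit point.*

**Proof** Only sufficiency needs proof. Assume that there is no limit point. Let $L=\{D_1,D_2,\dots\}$ be the DS-language of a grammar of $\mathcal C$. The class $\mathcal C'=\{H\in\mathcal C:\Delta(H)\subsetneq L\}$ is hereditary. Let $B_n$ be a basis for $\{D_1,\dots,D_n\}$ in $\mathcal C'$.

The language of each member of $B_{n+1}$ contains that of a member of $B_n$. If all the $B_n$ were nonempty, König's lemma would give an increasing chain of languages of $\mathcal C'$ with union $L$, and hence a limit point. So some finite $F\subseteq L$ is contained in no language of $\mathcal C'$.

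Enumerate $\mathcal C$ as $G_1,G_2,\dots$. Let $\Delta_n(G)$ be the finite, computable set of DS of $G$ with at most $n$ words. After $n$ examples, call an index $i\le n$ *consistent* if $G_i$ generates them all. The learner outputs $G_i$ for the least consistent $i$ such that no consistent $j$ has $\Delta_n(G_j)\subsetneq\Delta_n(G_i)$. If there is no consistent index, it outputs $G_1$.

Let $i_0$ be the least index of the target language $L$. Each $i<i_0$ is rejected for all large $n$: it becomes inconsistent if $L\not\subseteq\Delta(G_i)$, and otherwise it is defeated by $j=i_0$.

Now take a basis $B$ for $F$ in $\mathcal C$. By the choice of $F$, each $H\in B$ either generates exactly $L$ or generates some $D_H\notin L$. Let $n\ge i_0$ be so large that $F$ has been read and every $D_H$ has at most $n$ words. For each consistent $j$, the set $\Delta_n(G_j)$ then includes $\Delta_n(G_{i_0})$ or contains some $D_H$. So $j$ does not defeat $i_0$, and the learner stabilizes on $G_{i_0}$. ■

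**Corollary 22** *Let $E$ be thin and decidable, and let $k\in\mathbb N$. The class of CDG in which each word has at most $k$ types that are not $(E,\mathbb N)$-types is learnable from DS. In particular, the CDG with at most $k$ types per word are learnable from DS, with no restriction on iteration or potentials.*

**Proof** The class is decidable and hereditary. Suppose that $G_1,G_2,\dots$ and $G$ form a limit point in it. By Lemma 3, each $G_n$ fails to cover some pair $(w_n,v_n)$ occurring in $\Delta(G)$, whereas each such pair is covered by all but finitely many $G_n$. Passing to a subsequence, we may assume that these pairs form a divergent sequence of $G$, with word $w$.

Take $a_i,b_i$ from Lemma 14. Applying thinness with $a_i+b_iN$ in place of $a_i$, for large $N$, gives free companions whose lengths on $J$ are all arbitrarily large. Choose free companions $y_0,\dots,y_k$ such that, for $s<s'$ and $i\in J$, the length $y_{s'}(i)$ exceeds the number of arguments of $y_s$. Take $n$ so large that $G_n$ covers every $(w,y_s)$ and $y_s\sqsubseteq v_n$ for every $s$.

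If an $(E,\mathbb N)$-type of $w$ in $G_n$ has some $y_s$ as an instance, then it also has $v_n$ as an instance, by Lemma 11. Otherwise a single type $t$ of $w$ has two instances $y_s,y_{s'}$ with $s<s'$. No segment of $t$ has weight greater than the number of arguments of $y_s$. So the segments carrying the runs $i\in J$ of $y_{s'}$ are open, and $v_n\in I(t)$ by Lemma 7.

In both cases $G_n$ covers $(w,v_n)$, a contradiction. Theorem 21 now applies. ■

The corollary relies on the dependency names being visible in the examples. It shows that the negative results stated for grammars with one type per word (see Béchet and Foret, 2024) do not apply to the labelled DS of Section 2.1. For instance, the limit point of Béchet et al. (2004) renames a dependency in the limit grammar, so it is not a limit point of DS-languages.

## 8. Conclusion

We have determined exactly which restrictions on repetition counts make CDG learnable from dependency structures. One forbidden count suffices for projective grammars, provided that no minimum exceeds it, and the resulting criterion is maximal. With potentials and iteration, the permitted exact counts must form a thin set. The algorithm is incremental in both cases. The learner of Section 7 covers more classes but proceeds by enumeration, and we leave open whether the classes of Corollary 22 can be learned efficiently.

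## Appendix A. Proof Details

For a language $\Lambda$ over a finite subset of $\mathbb Z^r$, let $\mathrm{Reach}(\Lambda)$ be the set of sums of those words of $\Lambda$ whose prefix sums all lie in $\mathbb N^r$. We use two published results about context-free $\Lambda$.

- **(R1)** $\mathrm{Reach}(\Lambda)$ is a finite union of sets $z+M$, where $z\in\mathbb N^r$ and $M\subseteq\mathbb N^r$ contains $0$ and is closed under addition (Leroux et al., 2019, Proposition 4.4).
- **(R2)** Given a context-free grammar for $\Lambda$, it is decidable whether $0\in\mathrm{Reach}(\Lambda)$ (Guttenberg et al., 2026).

Only Proposition 19 uses (R2). The reading of valencies as counters attached to a pushdown device appears in Karlov (2012).

**Proof of Lemma 14** Let $Q$ be the set of bracket pairs used in $G$. We work in $\mathbb Z^J\times\mathbb Z^Q$. For a potential $P$, let $\widehat P$ be the word obtained by replacing each opening bracket by the unit vector of its pair, and each closing bracket by the opposite vector.

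Take nonterminals $X_d,Y_d$ for the names $d$ of $G$. For an iteration-free type $v$ with potential $P$, let $\rho(v)$ be the following word: the symbols $X_d$ for the left subordinates in sentence order, then $\widehat P$, then the symbols $X_d$ for the right subordinates in sentence order.

For each pair $(w',v)$ covered by $G$, where $v$ has head $h$, take these rules:

1. $X_h\to\rho(v)$.
2. $Y_h\to\rho'$, for each $\rho'$ obtained from $\rho(v)$ by changing exactly one occurrence of a symbol $X_d$ to $Y_d$.
3. $Y_h\to\rho''$, provided that $w'=w$ and that $v$ has the pattern and the constant lengths of the divergent sequence. Here $\rho''$ is $\rho(v)$ with the unit vector of $i$ inserted before every nonterminal of run $i$, for each $i\in J$.

The instances of a type form a regular set, and the operations above preserve regularity. So the right-hand sides for each nonterminal form a regular language, and $Y_S$ generates a context-free language $\Lambda$.

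A derivation from $Y_S$ describes a tree of local dependencies whose pairs are covered by $G$, with one occurrence marked by rule 3. Every such marked tree arises in this way. The terminal word lists the brackets in sentence order. They are well bracketed iff the $Q$-coordinates stay nonnegative and end at zero. The $J$-coordinates count the run lengths at the marked occurrence. Therefore

$$(x,0)\in\mathrm{Reach}(\Lambda)\iff x=(y(i))_{i\in J}\text{ for some companion }y.$$

Put $x_k=(v_k(i))_{i\in J}$. By (R1), infinitely many of the vectors $(x_k,0)$ lie in one set $z+M\subseteq\mathrm{Reach}(\Lambda)$. By nonnegativity, $z$ vanishes on $Q$. For a large enough such $k$, the vector $p=(x_k,0)-z\in M$ is positive on all of $J$ and zero on $Q$. For every $n\in\mathbb N$,

$$(x_k,0)+np=z+(n+1)p\in\mathrm{Reach}(\Lambda).$$

Take $a_i=v_k(i)$ and $b_i=p(i)$. ■

**Proof of Proposition 19** By Lemma 3, $\Delta(G)\not\subseteq\Delta(G')$ iff some pair occurring in $\Delta(G)$ is not covered by $G'$. Use the construction above with $J=\emptyset$, and allow rule 3 exactly for the pairs covered by $G$ and not by $G'$. The right-hand sides still form effectively regular languages. Inclusion fails iff $0\in\mathrm{Reach}(\Lambda)$, which is decidable by (R2). Finally, $\mathcal C^K(G)$ is computable, because its defining operation never lengthens a type. ■

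**Proof of Lemma 20** Let $(w_1,v_1),\dots,(w_q,v_q)$ be the pairs occurring in $F$. For each $G\in\mathcal C$ with $F\subseteq\Delta(G)$, choose entries $w_j\mapsto t_j$ with $v_j\in I(t_j)$. They form a grammar $G_F\in\mathcal C$ with $F\subseteq\Delta(G_F)\subseteq\Delta(G)$.

Erase from the $t_j$ every iterated argument whose name is not the head of any $v_l$. No type of $G_F$ has such a head, so the DS-language does not change. Call the resulting tuple of types $\tau(G)$. Its lists are words over a finite alphabet that depends only on $F$. Its $j$-th type has the head and the potential of $v_j$, and at most as many plain arguments as $v_j$.

Write $\tau\le\tau'$ if $\tau'$ is obtained from $\tau$ by inserting iterated arguments. The tuples fall into finitely many groups according to the numbers of plain arguments in their lists. Within a group, $\le$ is the componentwise subsequence order. By Higman (1952), the subsequence order over a finite alphabet is a well-quasi-order, and finite products of well-quasi-orders are again well-quasi-orders. Hence finitely many tuples $\tau(G^1),\dots,\tau(G^s)$ are such that every $\tau(G)$ lies above one of them.

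Inserting iterated arguments can only enlarge the set of instances. So $\tau(G^l)\le\tau(G)$ implies $\Delta(G^l_F)\subseteq\Delta(G_F)\subseteq\Delta(G)$. Take $B=\{G^1_F,\dots,G^s_F\}$. ■

## References

Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45(2):117–135, 1980.

Denis Béchet and Annie Foret. Simple K-star categorial dependency grammars and their inference. *JMLR: Workshop and Conference Proceedings*, 57:3–14, 2016.

Denis Béchet and Annie Foret. Incremental learning of iterated dependencies. *Machine Learning*, 2024.

Denis Béchet, Alexander Dikovsky, Annie Foret, and Erwan Moreau. On learning discontinuous dependencies from positive data. In *Formal Grammar 2004*, pages 1–16. CSLI, 2004.

Denis Béchet, Alexander Dikovsky, and Annie Foret. Two models of learning iterated dependencies. In *Formal Grammar 2010*, LNCS 7395, pages 17–32. Springer, 2010.

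Denis Béchet, Alexander Dikovsky, and Annie Foret. On dispersed and choice iteration in incrementally learnable dependency types. In *Logical Aspects of Computational Linguistics*. Springer, 2011.

Vitaly Bergelson and Joel Moreira. Measure preserving actions of affine semigroups and $\{x+y,xy\}$ patterns. *Ergodic Theory and Dynamical Systems*, 38, 2018. arXiv:1509.07574.

Michael Dekhtyar, Alexander Dikovsky, and Boris Karlov. Categorial dependency grammars. *Theoretical Computer Science*, 579:33–63, 2015.

E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

Roland Guttenberg, Eren Keskin, and Roland Meyer. PVASS reachability is decidable. In *LICS 2026*, LIPIcs 380, pages 53:1–53:25, 2026.

Graham Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3), 2:326–336, 1952.

Boris Karlov. Abstract automata and a normal form for categorial dependency grammars. In *Logical Aspects of Computational Linguistics*. Springer, 2012.

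Jérôme Leroux, M. Praveen, Philippe Schnoebelen, and Grégoire Sutre. On functions weakly computable by pushdown Petri nets and related systems. *Logical Methods in Computer Science*, 15(4), 2019. arXiv:1904.04090.

Masako Sato. Inductive inference of formal languages. *Bulletin of Informatics and Cybernetics*, 27(1), 1995.
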